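# THE PARAMETERS OF THE REGULARIZING LEVENBERG-MARQUARDT SCHEME GENERICALLY HAVE UNBOUNDED JUMPS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hanke's proof of the order optimality of the regularizing Levenberg-Marquardt scheme leaves open whether its parameters obey the decay restriction used in earlier analyses. We show that, under the assumptions of that proof, the restriction fails for a residual set of source elements whenever the linearized problem is ill-posed. For linear problems, and for nonlinear ones whose initial error has an exact order of smoothness below $1/2$, we characterize when it holds. Within this class, for Gaussian sources and regularly decaying singular values $\sigma_k$, the borderline is $\sigma_k=\exp(-k/\log k)$.

**1. Introduction.** The regularizing Levenberg-Marquardt scheme [**4**] solves a nonlinear ill-posed equation by a sequence of linearized Tikhonov steps. The parameter $\alpha_n$ of each step is selected so as to reduce the linearized residual by a fixed factor $\rho$. The amount of regularization after $n$ steps is governed by
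$$s_n=\sum_{j=0}^{n-1}\frac1{\alpha_j}.$$
Since the work of Hanke and Groetsch [**6**] on linear problems, error estimates for such iterations have commonly assumed that
$$\alpha_n\ge c/s_n, \tag{1.1}$$
that is, that the quotients $s_{n+1}/s_n$ are bounded. Hochbruck and Hönig [**7**] proved order optimality of the scheme under this hypothesis, and Jin [**9**] worked with a related restriction.

Hanke [**5**] then established order optimality without (1.1), but could not decide whether the scheme satisfies it. He calls the inequality "very likely" in Section 4 of that paper, after a more guarded comment in Section 2, and supports it with a lower bound for $\alpha_n$ in terms of the residual. Later work has extended the theory to other inner solvers [**10**], to relaxed parameter rules [**11**], and to Banach spaces (see [**8**] for a recent account). As far as we know, the status of (1.1) has remained open.

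The purpose of this paper is to settle the question. It is not hard to believe that a wide gap in the spectrum of a linear operator makes the parameters jump. We show that (1.1) fails for *every* operator covered by [**5**] whose derivative at the solution has nonclosed range, however regular its spectrum. It does so for a generic source element, and by a power of the noise level when the source exponent is below $1/2$. For linear problems, the bound on $\alpha_ns_n$ which follows from [**5**] cannot be improved by any factor tending to infinity.

We then ask how likely (1.1) is in the literal sense. Here we treat linear problems, and nonlinear ones whose initial error has an exact order of smoothness below $1/2$. For these we give a necessary and sufficient condition which does not involve $\rho$, and we evaluate it for Gaussian sources and regularly decaying singular values. For mildly ill-posed problems (1.1) holds almost surely, and with exact data $\alpha_{n+1}/\alpha_n$ even converges. For exponentially ill-posed problems it fails almost surely, and we find the exact size of the largest jumps.

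Our starting point is the set of estimates in [**5**]. Describing smoothness by spectral tails is familiar from converse results, cf. Neubauer [**12**]. Our criterion resembles the polished tail condition of Szabó, van der Vaart and van Zanten [**13**], who also compare topological and probabilistic notions of size, in a statistical context.

The results are stated at the end of Section 2. Section 3 collects the estimates we need, and Section 4 contains the construction of the jumps. In Section 5 we compare the scheme with asymptotic regularization. This comparison yields the criterion in Section 6 and the probabilistic results in Section 7.

**2. Setting of the problem and results.** Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be a differentiable operator between real Hilbert spaces, and let $F(x^\dagger)=y$. On a ball around $x^\dagger$ contained in $\mathcal D(F)$ we assume that $\|F'(x)\|\le1$ and that the strong Scherzer condition holds:
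$$F'(x)=R(x,\tilde x)F'(\tilde x),\qquad \|R(x,\tilde x)-I\|\le C_R\|x-\tilde x\|, \tag{2.1}$$
with bounded linear operators $R(x,\tilde x)$ on $\mathcal Y$. Given data with $\|y^\delta-y\|\le\delta$, the scheme reads
$$x_{n+1}=x_n+T_n^*(T_nT_n^*+\alpha_nI)^{-1}\big(y^\delta-F(x_n)\big),\qquad T_n=F'(x_n), \tag{2.2}$$
where $\alpha_n>0$ is determined by
$$\|y^\delta-F(x_n)-T_n(x_{n+1}-x_n)\|=\rho\, d_n,\qquad d_n=\|y^\delta-F(x_n)\|. \tag{2.3}$$
It stops at the first index $n(y^\delta)$ with $d_n\le\tau\delta$. As in [**5**], we take $\tau>2$ and $1/\tau<\rho<1$.

We write $T=F'(x^\dagger)$, $A=TT^*$ and $e_n=x_n-x^\dagger$. We fix $0<\nu\le1/2$ and consider the initial guesses
$$x_0=x^\dagger+(T^*T)^\nu w,\qquad w\in\mathcal W=\{w\in\mathcal N(T)^\perp:0<\|w\|<\omega_0\}.$$
Here $\omega_0$ is sufficiently small, depending on $F$, $\nu$, $\rho$ and $\tau$. Then $x^\dagger$ is the $x_0$-minimum-norm solution, and the results of [**5**] apply. *These assumptions are in force throughout.*

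By *exact data* we mean $y^\delta=y$ with the iteration not stopped. Its residual never vanishes, by [**5**, (3.3)]. Hence every finite part of it is also produced by the stopped scheme with $y^\delta=y$ and small $\delta>0$. A subset of $\mathcal W$ is *residual* if it contains a countable intersection of open dense sets. Such a set is dense by Baire's theorem.

**Theorem 2.1.** *Assume that the range of $T$ is not closed, and let $\gamma=(1-2\nu)/(1+2\nu)$. For exact data the following holds.*

(a) *For all $w$ in a residual subset of $\mathcal W$,*
$$\liminf_{n\to\infty}\ \rho^{-\gamma n}\alpha_ns_n=0 .$$
*In particular, (1.1) fails for these $w$ with every $c>0$.*

(b) *For every $w\in\mathcal W$ there is $c>0$ with $\alpha_ns_n\ge c\,n\rho^{(1+\gamma)n}$ for all $n$. If $F$ is affine and $\psi_n\to\infty$, then for all $w$ in a residual subset of $\mathcal W$,*
$$\alpha_ns_n<\psi_n\, n\rho^{(1+\gamma)n}\quad\text{for infinitely many }n.$$

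For $y^\delta=y$, step $n$ is the last one at a noise level $\delta\asymp\rho^n$. So (a) gives $\alpha_ns_n=o(\delta^\gamma)$ in the last step, along a sequence of noise levels.

To describe the initial guesses for which (1.1) does hold, we put
$$f=Te_0,\qquad \Phi(s)=\|e^{-sA}f\| .$$
Thus $\Phi$ is the residual of asymptotic regularization [**2**] for the linearized problem. We shall assume that
$$F\text{ is affine,}\qquad\text{or}\qquad \Phi(s)=s^{-b+o(1)}\ \ (s\to\infty)\ \text{ with some } b<1. \tag{2.4}$$
The second alternative is what we mean by an *exact order of smoothness* $b-1/2<1/2$. Recall that $\Phi$ is regularly varying with index $-b$ if $\Phi(Ks)/\Phi(s)\to K^{-b}$ as $s\to\infty$ for every $K>0$, cf. [**1**].

**Theorem 2.2.** *Let $w\in\mathcal W$ and assume (2.4). Then the following are equivalent.*

(i) *There is $c>0$ such that (1.1) holds for all $\delta>0$, all $y^\delta$ with $\|y^\delta-y\|\le\delta$, and all $1\le n<n(y^\delta)$.*

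(ii) *For exact data, $\inf_{n\ge1}\alpha_ns_n>0$.*

(iii) *There is $K>1$ such that $\Phi(Ks)\le\Phi(s)/2$ for all $s\ge1$.*

*If, in addition, $\Phi$ is regularly varying with index $-b$, then these statements are true, and for exact data*
$$\frac{\alpha_{n+1}}{\alpha_n}\to q,\qquad \alpha_ns_n\to\frac q{1-q},\qquad\text{where } q=\rho^{1/b}. \tag{2.5}$$

For example, let $T$ have the singular values $\sigma_k=e^{-k^2}$ of the backward heat equation, and let $\Phi(s)=s^{-b+o(1)}$. At $s=1/(\sigma_k\sigma_{k+1})$ the first $k$ components of $e^{-sA}f$ are negligible, while the others are almost undamped even at time $Ks$. Hence (iii) fails for every such initial error.

Finally, let $T$ be compact with singular values $\sigma_1>\sigma_2>\cdots>0$ and singular vectors $\varphi_k\in\mathcal X$. We assume that
$$h_k=2\log\frac{\sigma_k}{\sigma_{k+1}}\ \text{ is regularly varying, and }\ kh_k\to H\in(0,\infty]. \tag{2.6}$$
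This covers $\sigma_k=k^{-a}$ and $\sigma_k=\exp(-k^a)$ for all $a>0$. With $\beta>1/2$ and independent standard normal variables $G_k$, let
$$w=\sum_{k\ge1}k^{-\beta}G_k\varphi_k,\qquad b=\nu+\frac12+\frac{2\beta-1}{2H}. \tag{2.7}$$
The event $w\in\mathcal W$ has positive probability.

**Theorem 2.3.** *Assume (2.6) and (2.7), and let $F$ be affine or $b<1$. Then the following holds almost surely on the event $w\in\mathcal W$.*

(a) *If $h_k\log k$ is bounded, then statements* (i)–(iii) *of Theorem 2.2 are true. If $h_k\log k\to0$, then (2.5) holds as well.*

(b) *If $h_k\log k$ is unbounded, then* (i)–(iii) *are false.*

(c) *If $h_k=h$ is constant, then for exact data*
$$\limsup_{n\to\infty}\frac{\log\big(1/(\alpha_ns_n)\big)}{\sqrt{\log n}}=2\sqrt{\frac h{2\nu+1}} .$$

So if $\sigma_k=\exp(-k/(\log k)^a)$ for large $k$, then (1.1) holds almost surely when $a\ge1$ and fails almost surely when $a<1$. The jumps in (c) grow only like $\exp(C\sqrt{\log\log(1/\delta)})$, so they would be hard to detect numerically.

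**3. Preliminary estimates.** The letters $c$ and $C$ denote positive constants which may change from line to line, and $E_t$ is the spectral projection of $A$ for $[0,t]$. Let
$$r_n(\lambda)=\frac{\alpha_n}{\alpha_n+\lambda},\qquad p_{j,n}=\prod_{k=j}^{n-1}r_k,\qquad p_n=p_{0,n},\qquad \mu=\frac{2\nu}{2\nu+1}.$$
Note that $e^{-s_n\lambda}\le p_n(\lambda)\le(1+s_n\lambda)^{-1}$.

We use the following results of [**5**]. They hold for $n<n(y^\delta)$, and hence for all $n$ in the case of exact data, with constants independent of $w$ and of the data. By Propositions 3.2 and 5.3 of that paper,
$$c\|Te_n\|^{2/(2\nu+1)}\le\alpha_n\le\rho/(1-\rho). \tag{3.1}$$
In particular, $s_n\ge cn$. By Proposition 3.3 and Lemma 3.4,
$$\tfrac16\|Te_n\|\le d_n\le\tfrac72\|Te_n\|,\qquad \|Te_{n-1}\|\le C\|Te_n\|\quad(n\ge1). \tag{3.2}$$
By Lemma 5.1 and the interpolation inequality,
$$\|e_n\|\le C\|Te_n\|^\mu,\qquad \|Te_n\|\le Cs_n^{-\nu-1/2}\quad(n\ge1). \tag{3.3}$$
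By (4.2) and Lemma 4.1 there,
$$e_{n+1}=r_n(T^*T)e_n+(T^*T+\alpha_nI)^{-1}T^*(y^\delta-y+z_n),\qquad \|z_n\|\le12C_R\|e_n\|\|Te_n\|, \tag{3.4}$$
with $z_n=0$ if $F$ is affine. By Lemmas 4.2 and 4.3, for $\theta>1/2$ and $\theta'<\min\{\theta,1\}$,
$$\sum_{j=0}^{n-1}\big\|p_{j+1,n}(A)(I-r_j(A))\big\|\,s_{j+1}^{-\theta}\le Cs_n^{-\theta'}\quad(n\ge1). \tag{3.5}$$
Finally, $\|e_n\|$ is nonincreasing [**4**].

We work with the linearized residuals $v_n=Te_n-(y^\delta-y)$.

**Lemma 3.1.** *There is a constant $C_0$ such that, with $\varepsilon_n=C_0\|e_n\|$ and for $n<n(y^\delta)$,*
$$v_{n+1}=r_n(A)v_n+(I-r_n(A))z_n,\qquad\|z_n\|\le\varepsilon_n\|v_n\|, \tag{3.6}$$
$$\big|d_n-\|v_n\|\big|\le\varepsilon_n\|v_n\|,\qquad \big|\|v_{n+1}\|-\rho\|v_n\|\big|\le\varepsilon_n\|v_n\|. \tag{3.7}$$

*Proof.* By (2.1) and (3.2),
$$\|F(x_n)-y^\delta-v_n\|=\|F(x_n)-y-Te_n\|\le\tfrac12C_R\|e_n\|\|Te_n\|\le3C_R\|e_n\|d_n .$$
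This gives the first inequality in (3.7), since $\|e_n\|\le\omega_0$ is small. Applying $T$ to (3.4) then gives (3.6).

The vector $F(x_n)-y^\delta+T_n(x_{n+1}-x_n)$ has norm $\rho d_n$. It differs from $v_{n+1}$ by
$$F(x_n)-y^\delta-v_n+\big(I-R(x^\dagger,x_n)\big)T_n(x_{n+1}-x_n).$$
As $\|T_n(x_{n+1}-x_n)\|\le d_n$, this difference has norm at most $4C_R\|e_n\|d_n$. The second inequality in (3.7) follows. $\square$

We take $\omega_0$ so small that
$$\varepsilon_n\le\varepsilon_*:=\rho(1-\rho^{1/4})/8 .$$
Then $\|v_{n+1}\|\le(\rho+\varepsilon_*)\|v_n\|$, where $\rho+\varepsilon_*<1$. For exact data, (3.3) now shows that $\varepsilon_n$ decays geometrically, uniformly on $\mathcal W$. By (3.7) there is therefore a number $D(w)>0$ with
$$\frac{\|v_n\|}{D(w)\rho^n}\to1\quad\text{uniformly for }w\in\mathcal W. \tag{3.8}$$

**Lemma 3.2.** *Consider exact data. Fix $\bar w\in\mathcal W$ and mark the corresponding quantities by bars. Let $w\in\mathcal W$ vary in such a way that $x_0\to\bar x_0$ in $\mathcal X$. Then $D(w)\to D(\bar w)$, and for each fixed $n$,*
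$$\alpha_n\to\bar\alpha_n,\qquad v_n-\bar v_n=T(x_0-\bar x_0)+A\xi_n\quad\text{with }\|\xi_n\|\to0 .$$

*Proof.* The left-hand side of (2.3) is strictly increasing in $\alpha_n$, and it is jointly continuous in $\alpha_n$ and $x_n$. By induction, $\alpha_j\to\bar\alpha_j$ and $x_j\to\bar x_j$ for each $j$. Together with (3.8) this gives $D(w)\to D(\bar w)$. Moreover,
$$x_{j+1}-x_j=T^*\Big[R(\bar x_j,x^\dagger)^*R(x_j,\bar x_j)^*(T_jT_j^*+\alpha_jI)^{-1}\big(y-F(x_j)\big)\Big],$$
and the bracket converges to its value for $w=\bar w$. Summing over $j<n$ and applying $T$ proves the last assertion. $\square$

**4. Proof of Theorem 2.1.** In this section the data are exact. We shall add to a smooth initial error a small component belonging to very small spectral values. The next lemma shows that, in spite of the nonlinearity, the rest of the residual stays smooth until this component dominates.

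**Lemma 4.1.** *Suppose that $v_N=g+A\zeta_N$ with $g,\zeta_N\in\mathcal Y$, and that $\|v_n\|\ge\rho^{-1/4}\|g\|$ for some $n\ge N$. Then*
$$v_n=p_{N,n}(A)g+A\zeta_n,\qquad\|\zeta_n\|\le C\|\zeta_N\|,\qquad s_n-s_N\le C\|\zeta_N\|/\|v_n\|,$$
*where $C$ does not depend on $w$, $g$, $N$ or $n$. If $g=0$, the $\zeta_n$ can be chosen to tend to zero as $n\to\infty$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal N(A)^\perp$. We may assume that $\zeta_N=P\zeta_N$, and we put
$$\zeta_{j+1}=r_j(A)\zeta_j+(A+\alpha_jI)^{-1}Pz_j .$$
By (3.6), $v_j=p_{N,j}(A)g+A\zeta_j$ for $j\ge N$. For $N\le j<n$ we have $\|g\|\le\rho^{1/4}\|v_{j+1}\|$, and hence
$$\alpha_j\|\zeta_j\|\ge\|r_j(A)A\zeta_j\|\ge\|v_{j+1}\|-\|g\|-\|z_j\|\ge\big((1-\rho^{1/4})(\rho-\varepsilon_*)-\varepsilon_*\big)\|v_j\|\ge\varepsilon_*\|v_j\| .$$
It follows that
$$\frac1{\alpha_j}\le\frac{\|\zeta_j\|}{\varepsilon_*\|v_j\|},\qquad \|\zeta_{j+1}-r_j(A)\zeta_j\|\le\frac{\varepsilon_j}{\varepsilon_*}\|\zeta_j\| .$$
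Since $\sum\varepsilon_j\le C$, the second inequality gives $\|\zeta_j\|\le C\|\zeta_N\|$. The first one then bounds $s_n-s_N$, because $\|v_j\|$ decreases geometrically.

If $g=0$, then for $n\ge i\ge N$ we obtain
$$\|\zeta_n-p_{i,n}(A)\zeta_i\|\le C\|\zeta_N\|\sum_{j\ge i}\varepsilon_j .$$
As $n\to\infty$, $p_{i,n}(A)$ tends strongly to zero on $\mathcal N(A)^\perp$. Letting $i\to\infty$ afterwards shows that $\zeta_n\to0$. $\square$

*Proof of* (a). By Lemma 3.2, the sets
$$\mathcal U_k=\{w\in\mathcal W:\ \alpha_ns_n<\rho^{\gamma n}/k\ \text{ for some }n\ge k\}$$
are open. It suffices to show that they are dense.

Let $\bar w\in\mathcal W$ have its spectral support with respect to $T^*T$ in $[\bar\lambda,1]$ for some $\bar\lambda>0$. Such elements are dense in $\mathcal W$. Fix $0<\kappa<\omega_0-\|\bar w\|$. We shall find an element of $\mathcal U_k$ within distance $\kappa$ of $\bar w$.

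Let $\eta>0$, to be chosen later. Since $\bar v_0\in\mathcal R(A)$, Lemma 4.1 provides $N$ such that $\bar v_N=A\bar\zeta$ with $\|\bar\zeta\|<\eta$.

As the range of $T$ is not closed, there are arbitrarily small $t\in(0,\bar\lambda)$ for which some unit vector $\varphi\in\mathcal X$ has its spectral support in $[t/2,t]$. Choose $\kappa'\in(\rho\kappa,\kappa]$ such that $g=\kappa'T(T^*T)^\nu\varphi$ has norm
$$B=D(\bar w)\rho^{n+1/2}$$
with an integer $n$, and set $w=\bar w+\kappa'\varphi$. Then
$$t\le t^{\nu+1/2}\le2B/(\rho\kappa). \tag{4.1}$$

Now let $t\to0$. Then $n\to\infty$ and $x_0\to\bar x_0$. By Lemma 3.2 and (3.8),
$$\|v_n\|/B\to\rho^{-1/2},\qquad\|v_{n+1}\|/B\to\rho^{1/2}. \tag{4.2}$$
Lemma 3.2 also shows that $s_N$ stays bounded, and that $v_N=g+A\zeta_N$ with $\|\zeta_N\|<\eta$ for small $t$. So Lemma 4.1 applies. For small $t$ it gives
$$s_n\le C\eta/B \tag{4.3}$$
and, by (4.1),
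$$\|E_tv_n-g\|\le\|(I-p_{N,n}(A))g\|+\|E_tA\zeta_n\|\le s_ntB+C\eta t\le C\,\frac\eta\kappa\,B .$$
The constants here are independent of $\eta$, $\kappa$ and $t$. From (3.6) we conclude that
$$\|v_{n+1}\|\ge r_n(t)\|E_tv_n\|-\varepsilon_n\|v_n\|\ge r_n(t)(1-C\eta/\kappa)B-o(B).$$
If $\eta/\kappa$ is small enough, comparison with (4.2) yields $r_n(t)\le\rho^{1/4}$ for small $t$. Since $1/(\nu+1/2)=1+\gamma$, this and (4.1) imply
$$\alpha_n\le Ct\le C(B/\kappa)^{1+\gamma}. \tag{4.4}$$

By (4.3) and (4.4), $\alpha_ns_n\le C'\eta\rho^{\gamma n}$, where $C'$ depends on $\bar w$ and $\kappa$ but not on $\eta$ or $t$. Choosing first $\eta$ and then $t$ small, we obtain $w\in\mathcal U_k$. $\square$

*Proof of* (b). The lower bound follows from (3.1) and (3.8).

Let $F$ be affine, and use the same construction. Then $v_j=p_j(A)g+p_j(A)\bar v_0$ is an orthogonal decomposition. For $j<n$ and small $t$,
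$$\frac{\alpha_j}{\bar\lambda}\|v_j\|\ge\|p_{j+1}(A)\bar v_0\|\ge\|v_{j+1}\|-B\ge(1-\rho^{1/4})\rho\|v_j\| .$$
Hence $s_n\le Cn/\bar\lambda$. By (4.4), $\alpha_ns_n\le C'n\rho^{(1+\gamma)n}$ with $C'$ independent of $t$. For each $k$, the open set of all $w$ with $\alpha_ns_n<\psi_nn\rho^{(1+\gamma)n}$ for some $n\ge k$ is therefore dense. $\square$

**5. Comparison with asymptotic regularization.** In this section and the next, $w\in\mathcal W$ is fixed and (2.4) is assumed. Constants may depend on $w$, but not on the data. We put
$$m(t)=\|E_tf\|^2,\qquad D_n=\|p_n(A)f\|,$$
and we note that
$$m(t)\le e^2\Phi(1/t)^2,\qquad \Phi(s_n)\le D_n. \tag{5.1}$$

**Lemma 5.1.** *There are $C,\chi>0$ such that*
$$\|v_n-p_n(A)v_0\|\le Cs_n^{-\chi}D_n,\qquad1\le n<n(y^\delta).$$

*Proof.* For affine $F$ the left-hand side vanishes. Otherwise, (2.4) and (5.1) show that $f\in\mathcal R(A^\theta)$ for every $0<\theta<b$. Hence $D_n\le Cs_n^{-\theta}$ for these $\theta$.

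Suppose that for some $\theta>1/2$ we have
$$\|Te_n\|\le Cs_n^{-\theta},\qquad 1\le n<n(y^\delta). \tag{5.2}$$
This is true for $\theta=\nu+1/2$. For $j+1<n(y^\delta)$, (3.2)–(3.4) give
$$\|z_j\|\le C\|Te_{j+1}\|^{1+\mu}\le Cs_{j+1}^{-\theta(1+\mu)} .$$
Resolving (3.6) and using (3.5), we find
$$\|v_n-p_n(A)v_0\|\le Cs_n^{-\theta'}\quad\text{for every }\theta'<\min\{\theta(1+\mu),1\}. \tag{5.3}$$
Since $\|v_n\|\ge3d_n/4$ and $\delta<d_n/2$, we also have
$$d_n/4\le\|v_n\|-\delta\le D_n+\|v_n-p_n(A)v_0\| .$$
Thus (5.2) holds with every exponent below $\min\{\theta(1+\mu),b\}$.

After finitely many repetitions we reach an exponent $\theta$ with $\theta(1+\mu)>b$. As $b<1$, we can then take $\theta'>b$ in (5.3). The assertion follows from $D_n\ge\Phi(s_n)$ and (2.4). $\square$

For exact data, Lemma 5.1 and (3.8) imply
$$\rho^{-n}D_n\to D(w). \tag{5.4}$$
As $D_n$ is positive and strictly decreasing, all quotients $D_{n+1}/D_n$ lie in some interval $[\rho_-,\rho_+]\subset(0,1)$.

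**Lemma 5.2.** *For exact data and each $\eta>0$ there is $c_\eta\in(0,1)$ such that*
$$\Phi(s_n)\le D_n\le(1+\eta)\Phi(c_\eta s_n),\qquad n\ge1. \tag{5.5}$$
*Moreover, $\alpha_n\le C\alpha_j$ for all $j<n$.*

*Proof.* Consider the probability measures $d\pi_n=D_n^{-2}p_n^2\,dm$. Let $\alpha_i$ be the smallest of $\alpha_0,\dots,\alpha_{n-1}$, and let $M>0$. Since $r_i\le1/M$ on $(M\alpha_i,\infty)$, this interval has $\pi_{i+1}$-measure at most $(M\rho_-)^{-2}$. The same bound holds for $\pi_n$, because its density with respect to $\pi_{i+1}$ is nonincreasing.

For $\lambda\le M\alpha_i$ we have $p_n(\lambda)\le\exp(-s_n\lambda/(1+M))$. Therefore
$$\big(1-(M\rho_-)^{-2}\big)D_n^2\le\Phi\big(s_n/(1+M)\big)^2 ,$$
which gives (5.5) for large $M$. Similarly,
$$1-\rho_+^2\le\int(1-r_n^2)\,d\pi_n\le(M\rho_-)^{-2}+2M\alpha_i/\alpha_n .$$
For large $M$ this gives the last assertion. $\square$

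**6. Proof of Theorem 2.2.** Clearly (i) implies (ii).

Assume (ii), so that $s_{n+1}\le\Lambda s_n$ for some $\Lambda$ and all $n\ge1$. We use (5.5) with $\eta=1$, and choose $i$ with $\rho_+^i\le1/4$. For $s>c_1s_1$, take $n$ with $c_1s_{n-1}<s\le c_1s_n$. Then
$$\Phi(\Lambda^{i+1}s/c_1)\le\Phi(s_{n+i})\le D_n/4\le\Phi(s)/2 .$$
Since $\Phi$ decreases to zero, the remaining bounded range of $s$ is covered by enlarging $K$. This proves (iii).

Assume (iii), and let $1\le n<n(y^\delta)$. As $s_n\to\infty$, we have $\varepsilon_n\to0$ uniformly in the data, by (3.3). Also $\delta\le(1+\varepsilon_n)\|v_n\|/\tau$. By Lemmas 3.1 and 5.1 there is thus $S\ge1$ such that, whenever $s_n\ge S$, we have $D_n\le2\|v_n\|$ and
$$\|r_n(A)p_n(A)f\|\ge(\rho-2\varepsilon_n)\|v_n\|-\delta-Cs_n^{-\chi}D_n\ge2\kappa D_n,\qquad \kappa=\tfrac18(\rho-1/\tau).$$
For $\lambda>\alpha_n/\kappa$ we have $r_n(\lambda)\le\kappa$. So the left-hand side is at most $\kappa D_n+m(\alpha_n/\kappa)^{1/2}$, and (5.1) yields
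$$\kappa\,\Phi(s_n)\le e\,\Phi(\kappa/\alpha_n).$$
If $i$ is such that $2^{-i}e<\kappa$, then (iii) forces $\kappa/\alpha_n<K^is_n$, which is (1.1).

If $s_n<S$, then $n$ is bounded. In this case (3.2) and (3.1) bound $\alpha_n$ from below, while $s_n\ge c$. This proves (i).

For (2.5) we need a rigidity statement. Its proof passes to a limit in which a supremum is attained, a device known from the discrete renewal theorem [**3**].

**Lemma 6.1.** *Let $b>0$ and $q=\rho^{1/b}$. Let $a=(a_j)_{j\in\mathbb Z}$ be a positive sequence such that, for some $Q>1$,*
$$cQ^j\le a_{n-j}/a_n\le C^j,\qquad n\in\mathbb Z,\ j\ge0. \tag{6.1}$$
*Put*
$$I_n(a)=\int_0^\infty\prod_{j<n}(1+\lambda/a_j)^{-2}\,d(\lambda^{2b}).$$
*If $I_{n+1}(a)=\rho^2I_n(a)$ for all $n\in\mathbb Z$, then $a_j=a_0q^j$ for all $j$.*

*Proof.* By (6.1), $I_n(a)\asymp a_n^{2b}$, so that $a_n\asymp q^n$. Let $u=\sup_ja_jq^{-j}$, and choose $n_k$ with $a_{n_k}q^{-n_k}\to u$.

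The sequences $(q^{-n_k}a_{n_k+j})_j$ have the same integrals $I_n$ as $a$, by scaling. A subsequence converges termwise to a sequence $\tilde a$ with $\tilde a_0=u$ and $\tilde a_j\le uq^j$. By dominated convergence, $I_n(\tilde a)=I_n(a)$.

Both $\tilde a$ and the geometric sequence $(uq^j)$ satisfy $I_1/I_0=\rho^2$. For either sequence, $I_1/I_0$ is the mean of the strictly decreasing function $(1+\lambda/u)^{-2}$, weighted with the integrand of $I_0$. The quotient of the two weights is
$$\prod_{j<0}\Big(\frac{1+\lambda/(uq^j)}{1+\lambda/\tilde a_j}\Big)^2 .$$
If $\tilde a_j\ne uq^j$ for some $j<0$, this quotient is strictly monotone in $\lambda$. The two means would then differ, by Chebyshev's integral inequality. Hence $\tilde a_j=uq^j$ for all $j<0$, and
$$I_0(a)=u^{2b}I_0\big((q^j)_j\big).$$
The same argument gives this identity with $u=\inf_ja_jq^{-j}$. So the supremum and the infimum coincide. $\square$

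Now let $\Phi$ be regularly varying with index $-b$. The source condition gives $b\ge\nu+1/2$. Hence (iii) holds, and $\alpha_ns_n\ge c$.

By (5.4) and (5.5), $\Phi(s_n)\asymp\rho^n$. Since $\Phi(2s)\ge c\,\Phi(s)$, there is $i$ with $s_{n+i}\ge2s_n$ for all $n\ge1$. For $n>i$, one of $\alpha_{n-i},\dots,\alpha_{n-1}$ is then at most $2i/s_n$, and Lemma 5.2 gives $\alpha_n\le C/s_n$. Thus $\alpha_n\asymp1/s_n$, and the $\alpha_n$ satisfy (6.1) for $0\le j\le n$ with $Q=2^{1/i}$.

Every sequence of indices tending to infinity therefore has a subsequence $n_k$ for which the limits
$$a_j=\lim_{k\to\infty}\alpha_{n_k+j}/\alpha_{n_k},\qquad j\in\mathbb Z,$$
exist, and these limits satisfy (6.1).

By Karamata's Tauberian theorem [**1**, Section 1.7], $m$ is regularly varying at zero with index $2b$. So $m(\alpha_{n_k}\lambda)/m(\alpha_{n_k})\to\lambda^{2b}$. By Potter's bounds [**1**, Theorem 1.5.6], these quotients are at most $C\lambda^{2b+1}$ for $\lambda\ge1$.

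By (6.1), the functions $p_{n_k+n}(\alpha_{n_k}\lambda)$ converge locally uniformly to $\prod_{j<n}(1+\lambda/a_j)^{-1}$. For each $J$ and all large $k$ they are bounded by a constant times $\lambda^{-J}$. Consequently,
$$D_{n_k+n}^2/m(\alpha_{n_k})\to I_n(a),\qquad n\in\mathbb Z .$$
By (5.4), Lemma 6.1 applies and gives $a_1=q$.

This proves $\alpha_{n+1}/\alpha_n\to q$. The second limit in (2.5) follows by dominated convergence in $\alpha_ns_n=\sum_{j=1}^n\alpha_n/\alpha_{n-j}$. $\square$

**7. Proof of Theorem 2.3.** Put
$$\lambda_k=\sigma_k^2,\qquad t_k=\log(1/\lambda_k),\qquad V_k=\lambda_k^{2\nu+1}k^{-2\beta},\qquad f_k=V_k^{1/2}G_k .$$
Then $t_{k+1}-t_k=h_k$, and
$$m(t)=\sum_{\lambda_k\le t}f_k^2,\qquad\Phi(s)^2=\sum_kf_k^2e^{-2s\lambda_k}=2s\int_0^\infty e^{-2st}m(t)\,dt .$$

*Proof of* (a). Here $h_k\to0$. Let $k\to\infty$ with $\Delta=t_j-t_k$ bounded. By (2.6) we have, uniformly,
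$$\frac jk\sim e^{\Delta/H},\qquad \frac{h_j}{h_k}\sim e^{-\Delta/H},\qquad\frac{V_j/h_j}{V_k/h_k}\sim e^{-2b\Delta}.$$
For $0<\ell\le1$ consider the blocks $\mathcal B_i=\{k:i\ell\le t_k<(i+1)\ell\}$. Reading $S_i=\sum_{k\in\mathcal B_i}(V_k/h_k)h_k$ as a Riemann sum, we obtain $S_{i+1}/S_i\to e^{-2b\ell}$. Since $\ell$ is arbitrary, the monotone function $\mathbb E\,m$ is regularly varying at zero with index $2b$. By Karamata's theorem, $\mathbb E\,\Phi^2$ is regularly varying with index $-2b$.

For large $i$, the variances within $\mathcal B_i$ differ by a factor of at most $e^{C\ell}$. For $k\in\mathcal B_i$, the block has $n_i\ge c\ell/h_k$ elements, and $k\ge c\ell i$. Hence $n_i\ge c\ell\log i$ for large $i$, and $n_i/\log i\to\infty$ if $h_k\log k\to0$.

Let $Z_i$ be the average of $G_k^2$ over $\mathcal B_i$. By Chernoff's bound, the probability that $Z_i\le\theta$ (for $\theta<1$), or that $Z_i\ge\theta$ (for $\theta>1$), is at most $(\theta e^{1-\theta})^{n_i/2}$.

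Take $\ell=1$. These bounds are summable when $\theta$ is sufficiently small or sufficiently large. So almost surely $Z_i\asymp1$, whence $m\asymp\mathbb E\,m$ and $\Phi^2\asymp\mathbb E\,\Phi^2$. This gives (2.4) and (iii), and Theorem 2.2 applies.

If $h_k\log k\to0$, the bounds are summable for all $\ell$ and all $\theta\ne1$. Then $Z_i\to1$ almost surely, and all limit points of $m(t)/\mathbb E\,m(t)$ as $t\to0$ lie between $e^{-C\ell}$ and $e^{C\ell}$. Letting $\ell\to0$ along a sequence, we see that $m$, and hence $\Phi$, is regularly varying. This yields (2.5). $\square$

*Proof of* (b). Now $H=\infty$ and $b=\nu+1/2$. From (2.6) we have $t_k/\log k\to\infty$, $t_{k+1}/t_k\to1$, and $t_k\le k^C$ for large $k$.

Almost surely $k^{-2}\le|G_k|\le k$ for large $k$, so $|f_k|=\lambda_k^{b+o(1)}$. Using the first $k$ with $\lambda_k\le1/s$, we obtain $\Phi(s)\ge s^{-b+o(1)}$. The source condition gives $\Phi(s)\le Cs^{-b}$. Thus
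$$\Phi(s)=s^{-b+o(1)}\quad\text{almost surely}. \tag{7.1}$$
So (2.4) holds, and it suffices to show that (iii) fails almost surely for each fixed integer $K$.

Fix a large $\ell$, and let $N\to\infty$ along a sequence with $h_N\log N\to\infty$. On $[N,2N]$ we have $h_k\asymp h_N$. Choose at least $\sqrt N/4$ indices $i$ for which the intervals $[i-\sqrt N,i+\sqrt N]$ are disjoint and lie in $[N,2N]$.

For such an $i$, let $j$ be the first index with $t_j\ge t_i+\ell$, and let $j'$ be the first with $t_{j'}\ge t_j+1$. Then $j'-i\le C(1+\ell/h_N)=o(\log N)$. Put
$$\Delta=t_j-t_i,\qquad s=e^{\Delta/2}/\lambda_i,\qquad U=(1+1/h_N)V_j ,$$
and note that $V_i\le Ce^{2\Delta}V_j$. We consider three independent events. In describing them, $c$ and $C$ do not depend on $\ell$.

1. $|G_k|\ge1$ for $j\le k<j'$. On this event, $\sum_{k\ge j}f_k^2\ge cU$.

2. $|G_k|\le e^{-\Delta}/\ell$ for $i<k<j$. There are at most $C\ell/h_N$ such indices, so on this event $\sum_{i<k<j}f_k^2\le CU/\ell$. If there is any such index, then $h_i<\ell$ and hence $\Delta\le C\ell$.

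3. The sum of $f_k^2e^{-2s\lambda_k}$ over $i-\sqrt N\le k\le i$ is at most twice its mean. With $u_k=\lambda_k/\lambda_i\ge1$, this mean is at most
$$CV_i\exp(-e^{\Delta/2})\sum_ku_k^2e^{-u_k}\le CUe^{2\Delta}\exp(-e^{\Delta/2})\le CU/\ell .$$

The first two events impose $o(\log N)$ conditions, each with probability bounded below in terms of $\ell$. The third has probability at least $1/2$. So all three occur with probability at least $N^{-o(1)}$, independently for the different $i$. The probability that they occur for some $i$ therefore tends to one, and almost surely this happens for infinitely many $N$.

The indices $k<i-\sqrt N$ contribute at most $\|f\|^2\exp(-e^{c\sqrt N/\log N})$ to $\Phi(s)^2$. This is $o(U)$, because $U\ge\exp(-N^C)$. When the three events occur and $N$ is large, we thus have
$$\Phi(s)^2\le(1+C/\ell)\sum_{k\ge j}f_k^2,\qquad\Phi(Ks)^2\ge\exp(-2Ke^{-\ell/2})\sum_{k\ge j}f_k^2 .$$
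For sufficiently large $\ell$ this contradicts $\Phi(Ks)\le\Phi(s)/2$. $\square$

*Proof of* (c). Since $s_{n+1}/s_n=1+1/(\alpha_ns_n)$ and $b=\nu+1/2$, we have to show that
$$\limsup_{n\to\infty}\frac{\log(s_{n+1}/s_n)}{\sqrt{\log n}}=\sqrt{2h/b}. \tag{7.2}$$
By (5.4), (5.5) and (7.1),
$$\log s_n\sim n\log(1/\rho)/b. \tag{7.3}$$
Almost surely $G_k^2\le C\log(k+1)$ for all $k$, with a random constant. As the $\lambda_k$ are geometric, it follows for large $k$ that
$$\Phi(1/\lambda_k)^2\le CV_k\log k,\qquad \sum_{i<k}f_i^2e^{-2(\log k)\lambda_i/\lambda_k}\le CV_k\frac{\log k}k . \tag{7.4}$$
For $\theta>0$ let $M=M(k)=\lceil\theta\sqrt{2\log k/(bh)}\,\rceil$. Then $V_{k+i}\sim e^{2bh(M-i)}V_{k+M}$, uniformly for $0\le i\le2M$.

*Upper bound.* Let $\theta>1$. The probability that $|f_{k+i}|\le V_{k+M}^{1/2}\log k$ for all $0\le i<M$ is at most
$$(C\log k)^Me^{-bhM^2/2}=k^{-\theta^2+o(1)},$$
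which is summable. Hence almost surely $\Phi(1/\lambda_k)\ge e^{-1}V_{k+M}^{1/2}\log k$ for all large $k$. By (7.4), $\Phi(1/\lambda_{k+M})/\Phi(1/\lambda_k)\to0$.

On the other hand, (5.5) gives $\Phi(s_n)\le D_{n+1}/\rho_-\le C\Phi(c_1s_{n+1})$. If $n$ is large and $k$ is the first index with $1/\lambda_k\ge s_n$, we must therefore have $c_1s_{n+1}<1/\lambda_{k+M}$. Thus $\log(s_{n+1}/s_n)\le hM+O(1)$, where $k\asymp n$ by (7.3). Letting $\theta\downarrow1$ gives the upper bound in (7.2).

*Lower bound.* Let $\theta<1$ and $\phi\in\{0,1/2\}$. Consider the event that
$$|f_{k+i}|\le V_{k+M}^{1/2}/\log k\qquad(0\le i\le2M,\ i\ne M),$$
$$|G_{k+M}|\ge1,\qquad \operatorname{dist}\big(\log_\rho|f_{k+M}|,\ \phi+\mathbb Z\big)\le1/8 .$$
Its probability is at least
$$(c/\log k)^{2M+1}e^{-bhM(M+1)/2}=k^{-\theta^2+o(1)} .$$
Along $k=\lfloor j^{1/\theta}\rfloor$ these events are independent for large $j$, and their probabilities have a divergent sum. Almost surely, infinitely many of them occur for each of the two values of $\phi$. On these events, (7.4) and the bound on $G_k^2$ give
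$$\Phi(s)=(1+o(1))|f_{k+M}|\quad\text{uniformly for }\ \frac{\log k}{\lambda_k}\le s\le\frac1{\lambda_{k+M}\log k}. \tag{7.5}$$

Choose $\phi$ such that $\operatorname{dist}(\log_\rho D(w),\phi+\mathbb Z)\ge1/4$, and let $1+\eta=\rho^{-1/16}$. Suppose that both $c_\eta s_n$ and $s_n$ lie in the interval (7.5). By (5.5), $\log_\rho D_n$ is then within $3/16+o(1)$ of $\phi+\mathbb Z$. For large $k$ this contradicts (5.4).

Hence the sequence $\log s_n$ skips an interval of length $hM-O(\log\log k)$. By (7.3) it does so at an index $n\asymp k$. Letting $\theta\uparrow1$ completes the proof of (7.2). $\square$
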